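\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem*{notation*}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\sigma_{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\slope}[1]{\|#1\|_{\mathrm{sl}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Faster-than-Lasso Rates and Minimax Convex Estimation for
High-Dimensional Graph-Based Linear Models}
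\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with $N$ sub-Gaussian observations and coefficients
indexed by the $n$ nodes of a graph. The regression vector has $s_2$ nonzero
entries and $s_1$ nonzero graph differences of order $k+1$. Wang and Loh showed
that their Graph-Piecewise-Polynomial-Lasso matches the Lasso rate
$s_2\log n/N$. We prove that the same estimator, tuned differently, gains a
factor $(s_2/s_1)^{1/(2k+2)}$ in both error and sample size on every connected
graph of bounded degree, up to a logarithmic factor for even $k\ge2$. The
exponent cannot be improved by any tuning. We then construct a second convex
estimator which attains the minimax rate $s\log(en/s)/N$, where
$s=\min\{s_1,s_2\}$. This holds for every order $k$ on grids of every dimension,
on expanders, and on all connected vertex-transitive graphs of bounded degree.
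Nothing is assumed about the spacing of the knots or the size of the signal.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{linear}
y=X\beta^*+\varepsilon,
\end{equation}
with a design $X\in\R^{N\times n}$ which may have far fewer rows than columns.
The coordinates of $\beta^*$ are attached to the nodes of a known graph $\G$ of
maximum degree $d$. Let $\Delta^{(k+1)}$ be the difference operator of graph
trend filtering \cite{WSST}. Wang and Loh \cite{WL} assumed that
$\|\Delta^{(k+1)}\beta^*\|_0\le s_1$ and $\|\beta^*\|_0\le s_2$, and introduced
the Graph-Piecewise-Polynomial-Lasso
\begin{equation}\label{gppl}
\hat\beta\in\argmin_{\beta\in\R^n}\ \frac1{2N}\|y-X\beta\|_2^2
+\lambda_g\|\Delta^{(k+1)}\beta\|_1+\lambda\|\beta\|_1 .
\end{equation}
For $k=0$ on a path, this is the fused Lasso \cite{fused}. Their main result for
random designs \cite[Theorem 2]{WL} takes
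$\lambda_g=\lambda\sqrt{\nu/(2d)^{k+1}}$ with $\nu<1$ and $\nu\le s_2/s_1$, and
gives
\begin{equation}\label{WLrate}
\|\hat\beta-\beta^*\|_2^2=\mathcal O_{\mathbb P}\Big(\se^2\,\frac{s_2\log n}{N}\Big),
\end{equation}
with corresponding bounds for the prediction error and the $\ell_1$-error. The
ordinary Lasso has the same guarantee. Thus \eqref{WLrate} shows no benefit from
the graph in the case $s_1\ll s_2$, where $\beta^*$ consists of a few large
pieces. Exhaustive search over the support of $\Delta^{(k+1)}\beta^*$ replaces
$s_2$ by $s_1$, but its cost is exponential in $s_1$.

Efficient methods are well understood for $k=0$. Xu, Fan and Negahban \cite{XFN}
obtained the rate $s_1\log(1+n/s_1)/N$ on every connected graph by projected
gradient descent over spanning trees. Needell and Ward \cite{NW} analyzed total
variation minimization on grids. On the path, Cai and Xu \cite{CX} showed that
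it needs about $\sqrt{s_1n}$ Gaussian measurements in the worst case, and
Genzel, M\"arz and Seidel \cite{GMS} reduced this number for well separated
jumps. For the penalized fused Lasso, Wang et al.\ \cite[Theorem 4]{WPYR} proved
the rate $\max\{s_1,s_2\}\log n/N$.

Much less is available for $k\ge1$. The reduction to a spanning tree fails,
because a function which is harmonic on a graph need not be harmonic on a
subgraph. On the path one can project onto piecewise polynomials by dynamic
programming \cite{GEB}, and sparse preconditioners exist in a related model when
the treewidth is small \cite{KKMR}. The adaptive bounds for trend filtering in
\cite{GLCS,OvdG} concern direct observations on the path. We know of no
polynomial-time guarantee for $k\ge1$ which improves \eqref{WLrate} by a power
of $s_2/s_1$ on general graphs, and of none which is minimax up to constants on
the two-dimensional grid. Our contributions are the following.

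\begin{itemize}
\item \emph{A faster rate on every connected graph.} We remove the restriction
$\nu<1$ and show that $\lambda$ can then be lowered. For bounded $d$, the factor
$s_2$ in \eqref{WLrate} and in the sample size becomes
\[
s_1^{\frac1{2k+2}}\,s_2^{\frac{2k+1}{2k+2}},
\]
times $(\log n)^{1/(k+1)}$ if $k\ge2$ is even (Theorem~\ref{thm:all}).

\item \emph{Sharpness of the exponent.} On the path, no choice of
$(\lambda,\lambda_g)$ gives a better exponent, even if it depends on the data
(Theorem~\ref{thm:sharp}). In particular, \eqref{gppl} is not minimax.

\item \emph{A minimax convex estimator.} A second-order cone program attains the
rate $s\log(en/s)/N$, with $s=\min\{s_1,s_2\}$, without knowing $s_1$ or $s_2$
(Theorem~\ref{thm:minimax}). It requires a condition on the graph, which we
verify for all grids, expanders and vertex-transitive graphs of bounded degree
(Proposition~\ref{prop:graphs}).
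\end{itemize}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:gppl} treats the
estimator \eqref{gppl}, and Section~\ref{sec:minimax} treats the new estimator.
Section~\ref{sec:discussion} lists what remains open. All proofs are in the
appendices.

\begin{notation*}
The letters $c,C$ denote positive constants whose values may change. Unless we
say otherwise, they depend only on $k$ and on the constants in
Assumption~\ref{ass}. The vector $g\in\R^n$ is standard Gaussian, $e_x$ is a
coordinate vector, and $\one_I$ is the indicator of $I$, with $\one$ the
all-ones vector. The entries of $u$ in decreasing order of magnitude are
$|u|_{(1)}\ge|u|_{(2)}\ge\cdots$. For real $R\ge0$, the set $\mathcal B(x,R)$
consists of the nodes within graph distance $R$ of $x$, and
$V(x,R)=|\mathcal B(x,R)|$. For a norm $P$ on $\R^n$, its Gaussian width is
$\omega(P)=\E\sup\{\ip gh:P(h)\le1\}$.
\end{notation*}

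\begin{definition}
A random vector $Z$ is \emph{$\sigma$-sub-Gaussian} if
$\E e^{\ip uZ}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$.
\end{definition}

\section{Problem setup and background}\label{sec:setup}

The graph $\G$ is simple and connected, with $n\ge2$ nodes. Some connectivity is
needed for any gain over the Lasso, since a graph without edges puts no
constraint on $\beta^*$. We use the random design model of \cite{WL}.

\begin{assumption}\label{ass}
The rows of $X$ are i.i.d.\ and $\sigma_x$-sub-Gaussian. The eigenvalues of
their covariance $\Sigma_x$, which need not be known, lie between two positive
constants. The entries of $\varepsilon$ are i.i.d., $\se$-sub-Gaussian and
independent of $X$.
\end{assumption}

\begin{definition}[\cite{WSST,WL}]
Let $F$ be the oriented edge-by-node incidence matrix of $\G$ and let $L=F^TF$.
For an integer $k\ge0$, put $\Delta^{(k+1)}=L^{(k+1)/2}$ if $k$ is odd and
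$\Delta^{(k+1)}=FL^{k/2}$ if $k$ is even. For integers $s_1\ge1$ and
$1\le s_2\le n$, put
\[
\mathcal S(k,s_1,s_2)=\{\beta\in\R^n:\ \|\Delta^{(k+1)}\beta\|_0\le s_1,\
\|\beta\|_0\le s_2\}.
\]
\end{definition}

We abbreviate $r=k+1$ and $\Delta=\Delta^{(k+1)}$. The spectrum of $L$ lies in
$[0,2d]$ and $\Delta^T\Delta=L^r$, so $\|\Delta h\|_2\le(2d)^{r/2}\|h\|_2$. We
measure estimation and prediction together by
\[
\Err(\beta)=\|\beta-\beta^*\|_2^2+\frac1N\|X(\beta-\beta^*)\|_2^2 .
\]

\section{Graph-based adaptive estimation}\label{sec:gppl}

\subsection{The Graph-Piecewise-Polynomial-Lasso}

With $\gamma=\lambda_g/\lambda$, the penalty in \eqref{gppl} is
$\lambda P_\gamma$, where
\[
P_\gamma(\beta)=\|\beta\|_1+\gamma\|\Delta\beta\|_1 .
\]
We begin with a bound for a general norm, which serves for both of our
estimators. It is a variant of the usual argument for decomposable penalties
\cite{NRWY}.

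\begin{lemma}\label{lem:master}
Let Assumption~\ref{ass} hold. Let $P$ be a norm with $\omega(P)\le\omega$, and
let $\psi>0$ satisfy
\begin{equation}\label{compat}
P(\beta^*+h)\ge P(\beta^*)+P(h)-\psi\|h\|_2\qquad\text{for all }h\in\R^n .
\end{equation}
Suppose that $N\ge C\psi^2\omega^2$ and $\lambda\ge C\se\omega/\sqrt N$. With
probability at least $1-3e^{-\psi^2\omega^2}$, every minimizer $\bar\beta$ of
$\frac1{2N}\|y-X\beta\|_2^2+\lambda P(\beta)$ satisfies
\[
\Err(\bar\beta)\le C\lambda^2\psi^2,\qquad P(\bar\beta-\beta^*)\le C\lambda\psi^2 .
\]
\end{lemma}

Lemma~\ref{lem:master} is proved in Appendix~\ref{pf:master}. The choice of
$\lambda$ in \cite{WL} corresponds to the bound
$\omega(P_\gamma)\le C\sqrt{\log n}$, which holds for all $\gamma\ge0$. The
source of our improvement is that the width decays polynomially in $\gamma$,
uniformly over connected graphs. Set
\[
\ell=\begin{cases}1&\text{if $k=0$ or $k$ is odd},\\
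\log(en)&\text{if $k\ge2$ is even}.\end{cases}
\]

\begin{lemma}\label{lem:width}
If $1\le B\le n$ and $\gamma=\ell B^{k+1}$, then
$\omega(P_\gamma)\le C\sqrt{\log(n)/B}$, where $C$ depends only on $k$.
\end{lemma}

Lemma~\ref{lem:width} is proved in Appendix~\ref{pf:width}. It suggests the
tuning
\begin{equation}\label{tuning}
B=\max\big\{1,(\gamma/\ell)^{1/(k+1)}\big\},\qquad
\lambda=C_0\se\sqrt{\frac{\log n}{BN}},\qquad\lambda_g=\gamma\lambda ,
\end{equation}
where $C_0$ is a fixed, sufficiently large constant.

\subsection{Main results}

\begin{theorem}[Every connected graph]\label{thm:all}
Let Assumption~\ref{ass} hold and let $\beta^*\in\mathcal S(k,s_1,s_2)$. Take any
$0\le\nu\le s_2/s_1$, put $\gamma=\sqrt{\nu/(2d)^{k+1}}$, and tune \eqref{gppl}
by \eqref{tuning}. If $N\ge Cs_2\log(n)/B$, then with probability at least
$1-3/n$,
\[
\Err(\hat\beta)\le C\se^2\,\frac{s_2\log n}{BN},\qquad
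\|\hat\beta-\beta^*\|_1\le C\se s_2\sqrt{\frac{\log n}{BN}} .
\]
In particular, $\nu=s_2/s_1$ gives $\Err(\hat\beta)\le C\se^2s_*\log(n)/N$ as
soon as $N\ge Cs_*\log n$, where
\begin{equation}\label{sstar}
s_*=\min\Big\{s_2,\ \sqrt{2d}\;\ell^{\frac1{k+1}}\,
s_1^{\frac1{2k+2}}\,s_2^{\frac{2k+1}{2k+2}}\Big\}.
\end{equation}
The constants do not depend on the graph.
\end{theorem}

Theorem~\ref{thm:all} is proved in Appendix~\ref{pf:all}.

\begin{remark}
\begin{enumerate}
\item[(a)] For $\nu<1$ we have $B=1$, and we recover the three bounds of
\cite[Theorem 2]{WL}. All three improve when $B\to\infty$. For example, let
$k=1$, let $d$ and $s_1$ be bounded, and let $s_2=n$. Then \eqref{WLrate} tends
to zero only if $N\gg n\log n$, whereas $N\gg n^{3/4}\log n$ suffices in
Theorem~\ref{thm:all}.
\item[(b)] We do not use the restricted eigenvalue condition of \cite{WL}.
Curvature on the relevant cone follows from the same width bound which controls
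the noise. This is why the sample size improves along with the error.
\end{enumerate}
\end{remark}

The exponent in \eqref{sstar} is optimal for this estimator.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\G$ be the path, let $X$ have i.i.d.\ $N(0,1)$ entries, and let
$\varepsilon\sim N(0,\se^2I_N)$ be independent of $X$. Suppose that
$C\le s_1\le s_2\le n$, and put
\[
s_\circ=\min\Big\{N,\ s_1^{\frac1{2k+2}}s_2^{\frac{2k+1}{2k+2}}\Big\}.
\]
There is a $\beta^*\in\mathcal S(k,s_1,s_2)$ for which the following holds with
probability at least $1-Ce^{-cs_\circ}$. For all $\lambda,\lambda_g\ge0$
simultaneously, every solution of \eqref{gppl} satisfies
$\Err(\hat\beta)\ge c\se^2s_\circ/N$.
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{pf:sharp}. The hard signal
has closely spaced knots, an idea used by Cai and Xu \cite{CX} for $k=0$ without
the penalty $\|\beta\|_1$.

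\subsection{Some extensions}

The best value of $\nu$ depends on $s_2/s_1$, but it can be chosen from the
data.

\begin{corollary}\label{cor:adapt}
Let Assumption~\ref{ass} hold, let $\beta^*\in\mathcal S(k,s_1,s_2)$, and let
$N\ge Cs_*\log n$. Solve \eqref{gppl} with the tuning \eqref{tuning} for
$\gamma=0$ and for $\gamma=2^i$, $0\le i\le\log_2n$. Let $\hat\beta^{\rm val}$ be
the solution with the smallest residual sum of squares on an independent copy
of $(X,y)$. With probability at least $1-C/n$,
\[
\|\hat\beta^{\rm val}-\beta^*\|_2^2\le C\se^2\,\frac{s_*\log n}N .
\]
\end{corollary}

Corollary~\ref{cor:adapt} is proved in Appendix~\ref{pf:adapt}.

\begin{remark}
The gain carries over to inference. By \cite[Theorem 5]{WL}, the remainder in
the Gaussian approximation of their one-step estimator is at most
$\sqrt N\mu\|\hat\beta-\beta^*\|_1$ in sup norm, and they take
$\mu\asymp\sqrt{\log(n)/N}$. Theorem~\ref{thm:all} lowers the resulting bound
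from $\se s_2\log(n)/\sqrt N$ to $\se\sqrt{s_2s_*}\log(n)/\sqrt N$.
\end{remark}

\section{Minimax estimation}\label{sec:minimax}

By Theorem~\ref{thm:sharp}, removing the remaining power of $s_2$ requires a
different penalty. Put $q=\lceil(k+1)/2\rceil$. Then $L^q$ equals $\Delta$ or
$F^T\Delta$, so $L^q\beta^*$ has at most $2s_1$ nonzero entries. If a polynomial
in $L$ is divisible by $L^q$, it maps $\beta^*$ to a vector which vanishes
exactly outside a neighborhood of those entries. We penalize one such polynomial
at each dyadic scale.

\subsection{A multiscale estimator}

Write each eigenvalue of $L$ as $2d\sin^2\theta$ with $\theta\in[0,\pi/2]$. For
$j\ge0$, let $\Pi_j$ be the spectral projection onto the band
$\pi/4<2^j\theta\le\pi/2$. The eigenvalues in this band lie in
\begin{equation}\label{band}
\big[\,4^{-j}/2,\ 5d\,4^{-j}\big].
\end{equation}
Every nonzero eigenvalue is at least $n^{-2}$. Indeed, a unit eigenvector has an
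entry of magnitude at least $n^{-1/2}$ and an entry of the opposite sign, and
they are joined by a path with fewer than $n$ edges. Hence $\Pi_j=0$ for
$j\ge J:=\lceil\log_2(3n^2)\rceil$, and
\begin{equation}\label{resolution}
I_n=\frac1n\one\one^T+\sum_{j=0}^J\Pi_j .
\end{equation}

Our condition says that the graph is high-dimensional below some scale and
volume doubling above it. Either range may be trivial.

\begin{condition}\label{cond}
There are $A\ge1$ and $j_0\in\{0,\dots,J\}$ such that, for every node $x$,
\begin{enumerate}
\item[(i)] $\Pi_j(x,x)\le A\,2^{-(4q+1)j}$ for $0\le j<j_0$;
\item[(ii)] $\Pi_j(x,x)\le A/V(x,2^j)$ and $V(x,2^j)\le A\,V(x,2^{j-1})$ for all
$j\ge j_0$.
\end{enumerate}
\end{condition}

Part (ii) is automatic for $j\ge J$. The smallest $A$ and a corresponding $j_0$
can therefore be read off from the graph distances and an eigendecomposition of
$L$. The penalty has three ingredients.

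\paragraph{Filters.}
For an integer $R\ge1$, let $T_R$ be the Chebyshev polynomial of the first kind
and put
\[
p_R(t)=\frac{(1-T_R(1-2t))^2}{4R^2t},\qquad\text{so that}\qquad
p_R(\sin^2\theta)=\frac{\sin^4(R\theta)}{R^2\sin^2\theta}.
\]
This is a polynomial of degree $2R-1$ which is divisible by $t$. Define
$\Psi_j=p_{2^j}(L/(2d))^q$.

\paragraph{A tree of cells.}
For $j_0\le j\le J$, let $\mathcal N_j$ be a maximal set of nodes at mutual
distances greater than $2^j$. Assign each node to a nearest point
$v\in\mathcal N_j$. This partitions the nodes into cells
$Q_{j,v}\subseteq\mathcal B(v,2^j)$. The pairs $\alpha=(j,v)$ form a tree
$\mathcal T$, in which the parent of $(j,v)$ is the pair $(j+1,v')$ with
$v\in Q_{j+1,v'}$. The root is the only pair at level $J$. A \emph{rooted
subtree} is a nonempty subset of $\mathcal T$ which is closed under taking
parents. Let $W\beta$ be the block vector whose block $(j,v)$ is the restriction
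of $\Psi_j\beta$ to $Q_{j,v}$.

\paragraph{Two norms.}
Call $\eta\in(0,\infty)^{\mathcal T}$ \emph{monotone} if the value at each
parent is at least the value at each of its children. For a block vector $z$ and
for $u\in\R^n$, put
\[
\Omega(z)=\inf_{\eta\text{ monotone}}\ \frac12\sum_{\alpha\in\mathcal T}
\Big(\frac{\|z_\alpha\|_2^2}{\eta_\alpha}+\eta_\alpha\Big),\qquad
\slope u=\sum_{i=1}^n\sqrt{\log(en/i)}\;|u|_{(i)} .
\]
The function $\Omega$ is a norm: the expression is jointly convex and
homogeneous in $(z,\eta)$, even in $z$, and at least $\sum_\alpha\|z_\alpha\|_2$.

\medskip
The estimator is
\begin{equation}\label{multi}
\check\beta\in\argmin_{\beta\in\R^n}\ \frac1{2N}\|y-X\beta\|_2^2
+\lambda P_{\rm ms}(\beta),\qquad
P_{\rm ms}(\beta)=\frac{|\one^T\beta|}{\sqrt n}+\slope{L^q\beta}+\Omega(W\beta).
\end{equation}
With $\eta$ treated as a variable, \eqref{multi} is a second-order cone program
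of polynomial size.

\begin{remark}
Polynomial filters of $L$ are the basis of spectral graph wavelets \cite{HVG},
and the use of rooted subtrees to save a logarithm comes from model-based
compressed sensing \cite{BCDH}. The norm $\Omega$ is a block version of a
penalty of Micchelli, Morales and Pontil \cite{MMP}, whose weak decomposability
was studied by van de Geer \cite{vdG}. The norm $\slope\cdot$ is the SLOPE
penalty \cite{SLOPE,BLT}. The point of the construction is that $W\beta^*$ is
supported on a small rooted subtree, while each cell, however large, carries
only a bounded amount of noise.
\end{remark}

\subsection{Main results}

In this subsection the constants may also depend on $d$ and $A$. Put
$s=\min\{s_1,s_2\}$. The next two lemmas supply the hypotheses of
Lemma~\ref{lem:master}.

\begin{lemma}\label{lem:mscompat}
Under Condition~\ref{cond}, every $\beta^*\in\mathcal S(k,s_1,s_2)$ satisfies
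\eqref{compat} with $P=P_{\rm ms}$ and $\psi=C\sqrt{s\log(en/s)}$.
\end{lemma}

\begin{lemma}\label{lem:mswidth}
Under Condition~\ref{cond}, $\omega(P_{\rm ms})\le C$.
\end{lemma}

They are proved in Appendices~\ref{pf:mscompat} and \ref{pf:mswidth}. Together
they give our second upper bound.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let Assumption~\ref{ass} and Condition~\ref{cond} hold, and let
$\beta^*\in\mathcal S(k,s_1,s_2)$. Take $\lambda=C_0\se/\sqrt N$ in
\eqref{multi}, where $C_0$ is a fixed, sufficiently large constant. If
$N\ge Cs\log(en/s)$, then
\[
\Err(\check\beta)\le C\se^2\,\frac{s\log(en/s)}N
\]
with probability at least $1-3e^{-s\log(en/s)}\ge1-3/n$.
\end{theorem}

Theorem~\ref{thm:minimax} is proved in Appendix~\ref{pf:minimax}.

\subsection{Some consequences}

\begin{proposition}\label{prop:graphs}
Condition~\ref{cond} holds in each of the following cases.
\begin{enumerate}
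\item[(a)] The graph is vertex-transitive, for instance a Cayley graph of any
finite group. Here $A$ depends only on $k$ and $d$.
\item[(b)] For all $x$, we have $V(x,2R)\le A'V(x,R)$ for $R>0$ and
$e^{-R^2L}(x,x)\le A'/V(x,R)$ for $R\ge1$. Here $A$ depends only on $A'$ and $d$.
\item[(c)] The graph is a $D$-dimensional grid with arbitrary side lengths. Here
$A$ depends only on $D$.
\item[(d)] The nonzero eigenvalues of $L$ are at least $\delta>0$. Here $A$
depends only on $k$, $d$ and $\delta$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:graphs} is proved in Appendix~\ref{pf:graphs}. Part (a)
uses the structure theory of Tessera and Tointon \cite{TT}.

\begin{corollary}\label{cor:minimax}
Let Assumption~\ref{ass} and Condition~\ref{cond} hold, with
$\varepsilon\sim N(0,\se^2I_N)$. Suppose that $s_1\ge(d+1)^q$ and
$N\ge Cs\log(en/s)$. Then the minimax rate in probability for the squared
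$\ell_2$-error over $\mathcal S(k,s_1,s_2)$ is $\se^2s\log(en/s)/N$, and
$\check\beta$ attains it. The constants may depend on $d$ and $A$.
\end{corollary}

Corollary~\ref{cor:minimax} is proved in Appendix~\ref{pf:corminimax}. It covers
the path and the two-dimensional grid, which are the graphs used in the
experiments of \cite{WL}. There it improves \eqref{WLrate} by a factor of order
at least $s_2/s_1$.

\section{Discussion}\label{sec:discussion}

The graph penalty in \eqref{gppl} yields a polynomial gain over the Lasso rate
on every connected graph of bounded degree, and we have found the exponent of
this gain. A multiscale penalty yields the full gain on the graphs of
Proposition~\ref{prop:graphs}. For $k=0$ an algorithm with the optimal rate was
already given in \cite{XFN}, so the new rates are those for $k\ge1$.

Three questions remain. Theorems~\ref{thm:all} and \ref{thm:sharp} differ by
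logarithmic factors, and we do not know whether $\ell$ is needed for even $k$.
The bound on $A$ for vertex-transitive graphs inherits an ineffective constant
from \cite{TT}, although $A$ can be computed for any given graph. Finally, we do
not determine the best rate attainable in polynomial time for $k\ge1$ on
arbitrary graphs of bounded degree.

\appendix
\numberwithin{equation}{section}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}

\begin{proof}
If $u$ is supported on $S$, then
$\|u+w\|_1\ge\|u\|_1+\|w\|_1-2\sqrt{|S|}\,\|w\|_2$. Apply this to $\beta^*$ and
to $\Delta\beta^*$. Since
\[
2\sqrt{s_2}+2\gamma\sqrt{s_1}\,(2d)^{r/2}=2\sqrt{s_2}+2\sqrt{\nu s_1}\le4\sqrt{s_2},
\]
inequality \eqref{compat} holds for $P_\gamma$ with $\psi=4\sqrt{s_2}$.

We have $1\le B\le\max\{1,\gamma\}\le\sqrt{s_2}\le n$. We may take
$\omega=C\sqrt{\log(n)/B}$ with $C\ge1$. For $B>1$ this is
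Lemma~\ref{lem:width}, and for $B=1$ it follows from $P_\gamma\ge\|\cdot\|_1$.
Then $\psi^2\omega^2$ is a constant multiple of $s_2\log(n)/B$ and is at least
$\log n$. Lemma~\ref{lem:master} gives both bounds, because
$\|\cdot\|_1\le P_\gamma$. For $\nu=s_2/s_1$, substitution gives $s_2/B=s_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

\begin{proof}
Number the nodes $1,\dots,n$ along the path. On vectors supported in
$[r+1,n-r]$, the operator $\Delta$ is the ordinary $r$-th difference, up to a
sign and a shift of indices.

\emph{The signal.} Put $t=\lfloor s_1/(2r+2)\rfloor\ge1$ and
$\zeta=\sum_{i=1}^te_{i(r+1)}$. Let $I$ be the interval of
$\lfloor s_2/4\rfloor$ nodes starting at $(t+1)(r+1)$. Its right end is at most
$3n/4+r\le n-r$. Define
\[
\beta^*=2^{r+1}\se(\zeta+\one_I).
\]
The differences of the $t$ spikes and of $\one_I$ have disjoint supports. Thus
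$\|\Delta\zeta\|_1=2^rt$ and $\|\Delta\beta^*\|_0\le t(r+1)+2r\le s_1$. Also
$\|\beta^*\|_0\le s_2$. Each nonzero entry of $\beta^*$ or of $\Delta\beta^*$
has magnitude at least $2^{r+1}\se$.

\emph{A subspace of smooth perturbations.} Put
$b=\lceil(s_2/t)^{1/(2r)}\rceil$, and let $\varphi$ be the $r$-fold convolution
of the indicator of $b$ consecutive integers. It has at most $rb$ nonzero
entries, their sum is $b^r$, and its $r$-th difference has $\ell_1$-norm $2^r$.
In particular, $\|\varphi\|_2\ge b^r/\sqrt{rb}$. Place $\lfloor|I|/(rb)\rfloor$
disjoint translates of $\varphi$ in $I$. By Cauchy--Schwarz, every unit vector
$w$ in their span satisfies
\begin{equation}\label{smooth}
\|\Delta w\|_1\le\sqrt{\frac{|I|}{rb}}\cdot\frac{2^r\sqrt{rb}}{b^r}\le2^r\sqrt t .
\end{equation}
Since $b\le2\sqrt{s_2}$ and $s_2\ge C$, there are at least two translates. Hence
their span contains a subspace $E$, orthogonal to $\one$, whose dimension $m$
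satisfies $cs_\circ\le m\le N$.

\emph{The optimality conditions.} Let $\hat\beta$ solve \eqref{gppl} and put
$h=\hat\beta-\beta^*$. If $\|h\|_2>\se$, the claim holds because $s_\circ\le N$.
Otherwise $\|h\|_\infty$ and $\|\Delta h\|_\infty$ are at most $2^r\se$. Then
$\hat\beta$ and $\Delta\hat\beta$ have the same signs as $\beta^*$ and
$\Delta\beta^*$ on the supports of the latter. There are subgradients $z,z'$ of
the $\ell_1$-norm at $\hat\beta$ and $\Delta\hat\beta$ such that
\[
\frac1NX^T(\varepsilon-Xh)=\lambda z+\lambda_g\Delta^Tz' .
\]
For a unit vector $w\in E$, put $v=w-\zeta/\sqrt t$. We have $z=1$ on the
support of $v$, so $\ip zv=-\sqrt t$. By \eqref{smooth},
$\ip{z'}{\Delta v}\le\|\Delta w\|_1-\|\Delta\zeta\|_1/\sqrt t\le0$. Whatever the
tuning parameters are, it follows that
\begin{equation}\label{kkt}
\ip\varepsilon{Xv}\le\ip{Xh}{Xv}\le\|Xh\|_2\|Xv\|_2 .
\end{equation}

\emph{The random direction.} The vector $g=X^T\varepsilon/\|\varepsilon\|_2$ is
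standard Gaussian. Let $g_E$ be its projection onto $E$. With probability at
least $1-Ce^{-cm}$,
\[
\|\varepsilon\|_2\ge\se\sqrt N/2,\qquad\|g_E\|_2\ge\sqrt m/2,\qquad
\ip g\zeta/\sqrt t\le\sqrt m/4,
\]
and $X$ has operator norm at most $4\sqrt N$ on the fixed subspace $E+\R\zeta$.
Take $w=g_E/\|g_E\|_2$. Then $\ip\varepsilon{Xv}\ge\se\sqrt{Nm}/8$ and
$\|Xv\|_2\le4\sqrt{2N}$. Now \eqref{kkt} gives $\|Xh\|_2^2\ge c\se^2m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

\begin{proof}
The kernel of $L^q$ is spanned by $\one$, so $P_{\rm ms}$ is a norm. Apply
Lemma~\ref{lem:master} with $\psi=C\sqrt{s\log(en/s)}$ from
Lemma~\ref{lem:mscompat} and $\omega=C$ from Lemma~\ref{lem:mswidth}, taking
both constants to be at least $1$. The function $t\mapsto t\log(en/t)$ increases
on $[1,n]$, so $s\log(en/s)\ge\log(en)$.
\end{proof}

\section{Proofs of propositions}

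\subsection{Proof of Proposition~\ref{prop:graphs}}\label{pf:graphs}

\begin{proof}
(a) The volume $V(R)=V(x,R)$ does not depend on $x$. Put
$\rho_j=2^j/\sqrt{40d}$. We first show that
\begin{equation}\label{transitive}
\Pi_j(x,x)\le4/V(\rho_j),
\end{equation}
by the averaging argument of Coulhon and Saloff-Coste \cite{CSC}. Let $\phi$ be
a uniformly random automorphism and let $f\in\R^n$. For every $x$, the node
$\phi(x)$ is uniform. For adjacent $x,x'$ we therefore have
\[
\E(f_{\phi(x)}-f_{\phi(x')})^2\le\E\sum_{v\sim\phi(x)}(f_{\phi(x)}-f_v)^2
=\frac2n\|Ff\|_2^2 .
\]
By Minkowski's inequality along a geodesic, the left side is at most
$2\rho_j^2\|Ff\|_2^2/n$ whenever $\dist(x,x')\le\rho_j$. Let $\mathcal A$ be the
operator which averages over balls of radius $\rho_j$, and fix a node $o$.
Jensen's inequality gives
\[
\|f-\mathcal Af\|_2^2\le\frac n{V(\rho_j)}\sum_{x\in\mathcal B(o,\rho_j)}
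\E(f_{\phi(o)}-f_{\phi(x)})^2\le2\rho_j^2\|Ff\|_2^2 .
\]
If $f$ is in the range of $\Pi_j$, then by \eqref{band} the right side is at
most $\|f\|_2^2/4$, and so $\|\mathcal Af\|_2\ge\|f\|_2/2$. Summing over an
orthonormal basis of that range gives
$\operatorname{tr}\Pi_j\le4\operatorname{tr}(\mathcal A^T\mathcal A)=4n/V(\rho_j)$.
The diagonal of $\Pi_j$ is constant by transitivity, which proves
\eqref{transitive}.

Take $R_1$ from Lemma~\ref{lem:TT} with $D=4q+1$. Let $R_0$ be the least integer
such that $R_0\ge R_1$ and $V(R_0)\le R_0^D$. It exists because the graph is
finite. By minimality, and since $V\ge1$, we have $V(\rho)\ge c\rho^D$ for
$0<\rho<R_0$. By Lemma~\ref{lem:TT}, $V(2R)\le CV(R)$ for $R\ge R_0$.

Let $j_1$ be the least $j\ge0$ with $\rho_j\ge R_0$, and put
$j_0=\min\{j_1,J\}$. For $j<j_1$, the bound \eqref{transitive} gives (i). For
$j\ge j_1$, we have $2^{j-1}\ge\rho_j\ge R_0$, and $2^j/\rho_j$ depends only on
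$d$. Repeated doubling and \eqref{transitive} then give (ii). For $j\ge J$,
part (ii) is automatic.

(b) By \eqref{band}, $\Pi_j\preceq e^{5d}e^{-4^jL}$. Take $j_0=0$.

(c) The path with $m$ nodes has eigenvalues $4\sin^2(\pi l/(2m))\ge4l^2/m^2$ for
$0\le l<m$. Its unit eigenvectors have entries of magnitude at most
$\sqrt{2/m}$. For $R\ge1$, the diagonal of its heat kernel at time $R^2$ is thus
at most
\[
\frac2m\sum_{l\ge0}e^{-4R^2l^2/m^2}\le\frac2m+\frac1R\le\frac4{\min\{m,1+R\}} .
\]
The heat kernel of a grid with sides $m_1,\dots,m_D$ is the tensor product of
these kernels. Moreover, $V(x,R)$ is comparable to $\prod_i\min\{m_i,1+R\}$ for
all $R>0$, with constants depending only on $D$. Since $d\le2D$, part (b)
applies.

(d) Take $j_0=J$. By \eqref{band}, $\Pi_j=0$ unless $4^j\le5d/\delta$. For the
remaining $j$, use $\Pi_j(x,x)\le1$.
\end{proof}

\section{Proofs of corollaries}

\subsection{Proof of Corollary~\ref{cor:adapt}}\label{pf:adapt}

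\begin{proof}
Let $h_i$ be the errors of the candidates, and put
$\gamma_*=\sqrt{s_2/((2d)^rs_1)}\le\sqrt n$. If $\gamma_*<1$, then $s_*=s_2$ and
we consider the candidate $\gamma=0$. Otherwise some candidate has
$\gamma\in(\gamma_*/2,\gamma_*]$, and for it $s_2/B\le2s_*$. In both cases
Theorem~\ref{thm:all} gives an index $i_*$ such that
$\|h_{i_*}\|_2^2\le C\se^2s_*\log(n)/N$ with probability at least $1-3/n$.

Condition on the first sample, and let $(X',\varepsilon')$ be the design and
noise of the second. Put $\kappa=2\se\sqrt{\log n}$. Since $s_*\ge1$, we have
$N\ge C\log n$. Bernstein's inequality, the sub-Gaussian tail bound and a union
bound show that, with probability at least $1-C/n$, all $i$ satisfy
\[
cN\|h_i\|_2^2\le\|X'h_i\|_2^2\le CN\|h_i\|_2^2,\qquad
|\ip{\varepsilon'}{X'h_i}|\le\kappa\|X'h_i\|_2 .
\]
For the selected index $i$, comparing residual sums of squares gives
\[
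\|X'h_i\|_2^2-\|X'h_{i_*}\|_2^2\le2\kappa\big(\|X'h_i\|_2+\|X'h_{i_*}\|_2\big).
\]
Hence $\|X'h_i\|_2\le\|X'h_{i_*}\|_2+2\kappa$, and the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{pf:corminimax}

\begin{proof}
The upper bound is Theorem~\ref{thm:minimax}. Each column of $\Delta$ has at
most $(d+1)^q$ nonzero entries. So $\mathcal S(k,s_1,s_2)$ contains all
$t$-sparse vectors, where $t=\min\{s_2,\lfloor s_1/(d+1)^q\rfloor\}$ lies
between $cs$ and $s$.

The rest is the standard lower bound for sparse regression, as in \cite{RWY}.
The Varshamov--Gilbert bound gives at least $\max\{2,e^{ct\log(en/t)}\}$ binary
$t$-sparse vectors at mutual Hamming distances at least $ct$. Multiply them by
$\delta$. The Kullback--Leibler divergence between the laws of $(X,y)$ under two
of them is
\[
\frac{N}{2\se^2}\|\Sigma_x^{1/2}(\beta-\beta')\|_2^2\le CNt\delta^2/\se^2 .
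\]
Take $\delta^2$ to be a small multiple of $\se^2\log(en/t)/N$, and apply Fano's
inequality, or the two-point bound if the family has bounded size. For every
estimator, some member of the family gives squared error at least $ct\delta^2$
with probability at least $c$.
\end{proof}

\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:master}}\label{pf:master}

\begin{proof}
The set $\mathcal K=\{h:P(h)+\psi\|h\|_2\le1\}$ has Gaussian width at most
$\omega$ and radius at most $1/\psi$. Apply Lemma~\ref{lem:deviation} to
$\mathcal K$ with $u=\psi\omega$. Since
$\E e^{\varepsilon_i^2/(4\se^2)}\le\sqrt2$, we also have
$\|\varepsilon\|_2^2\le6\se^2N$ outside an event of probability
$e^{-N}\le e^{-\psi^2\omega^2}$. By homogeneity and the assumption on $\lambda$,
with probability at least $1-3e^{-\psi^2\omega^2}$ every $h$ satisfies
\begin{align}
\|Xh\|_2&\ge c\sqrt N\|h\|_2-C\omega\big(P(h)+\psi\|h\|_2\big),\label{curv}\\
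\frac1N\ip\varepsilon{Xh}&\le\frac\lambda2\big(P(h)+\psi\|h\|_2\big).\label{noise}
\end{align}
Let $h=\bar\beta-\beta^*$. Optimality gives
\[
\frac1{2N}\|Xh\|_2^2\le\frac1N\ip\varepsilon{Xh}
+\lambda\big(P(\beta^*)-P(\beta^*+h)\big).
\]
Inserting \eqref{compat} and \eqref{noise}, we obtain
\begin{equation}\label{basic}
\frac1N\|Xh\|_2^2+\lambda P(h)\le3\lambda\psi\|h\|_2 .
\end{equation}
Thus $P(h)\le3\psi\|h\|_2$. Since $N\ge C\psi^2\omega^2$, inequality
\eqref{curv} gives $\|Xh\|_2^2\ge cN\|h\|_2^2$. Then \eqref{basic} yields
$\|h\|_2\le C\lambda\psi$. Substituting this into \eqref{basic} gives the other
two bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}\label{pf:width}

We split $h$ into low and high frequencies, as in the analysis of graph trend
filtering \cite{WSST}. The bound \eqref{diag} below is a resolvent form of the
classical estimate for return probabilities on connected graphs; see \cite{LOG}.
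We also use an observation from \cite{DFS}. If the nodes are numbered in
depth-first order, then
\begin{equation}\label{dfs}
\sum_{x=1}^{n-1}|u_{x+1}-u_x|\le2\|Fu\|_1\qquad\text{for all }u\in\R^n,
\end{equation}
because the traversal crosses each edge of the search tree at most twice.

\begin{proof}
Let $P_\gamma(h)\le1$. We use repeatedly that $n$ centered Gaussian variables
with variances at most $\sigma^2$ have expected maximum modulus at most
$C\sigma\sqrt{\log n}$.

\emph{The case $k=0$.} Cut the depth-first order into consecutive blocks with
sizes between $\lfloor B\rfloor$ and $2\lfloor B\rfloor$. Let $\bar g$ be $g$
averaged over each block, and put $G_x=\sum_{x'\le x}(g-\bar g)_{x'}$. The
entries of $\bar g$ have variance at most $2/B$. The entries of $G$ have
variance at most $2B$, because $G$ vanishes at the end of each block. Summation
by parts and \eqref{dfs} give
\[
\ip gh\le\|\bar g\|_\infty\|h\|_1+2\|G\|_\infty\|Fh\|_1
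\le\|\bar g\|_\infty+2\|G\|_\infty/B .
\]
Taking expectations proves the claim.

\emph{A resolvent bound.} Let $M=(I_n+B^2L)^{-1}$. This matrix is symmetric, has
nonnegative entries by the maximum principle, and satisfies $M\one=\one$. So it
is a contraction in $\ell_1$ and in $\ell_\infty$. We claim that
\begin{equation}\label{diag}
M(x,x)\le2/B\qquad\text{for every node }x .
\end{equation}
Put $f=Me_x$, so that $M(x,x)=f_x=\|f\|_2^2+B^2\|Ff\|_2^2$. Choose a connected
set of $\lceil B\rceil$ nodes containing $x$. It contains a node $x'$ with
$f_{x'}^2\le\|f\|_2^2/B$, and $x'$ is joined to $x$ by a path with at most $B$
edges. Hence
\[
f_x^2\le2f_{x'}^2+2(f_x-f_{x'})^2\le\frac2B\|f\|_2^2+2B\|Ff\|_2^2=\frac2Bf_x,
\]
which proves \eqref{diag}.

Now let $k\ge1$, and put $a=\lfloor r/2\rfloor\ge1$ and $K=I_n-(I_n-M)^a$. Since
$I_n-M=B^2ML$,
\[
h=Kh+v,\qquad v=(I_n-M)^ah=B^{2a}M^aL^ah .
\]
We have $0\le1-(1-t)^a\le\min\{1,at\}$ on $[0,1]$, so $K^2\preceq aM$. By
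\eqref{diag}, the entries of $Kg$ have variance at most $2a/B$. As
$\ip g{Kh}\le\|Kg\|_\infty$, this term contributes at most $C\sqrt{\log(n)/B}$
to the width. It remains to bound $\E\sup_h\ip gv$.

\emph{Odd $k$.} Here $\Delta=L^a$ and $\gamma=B^{2a}$. Therefore
\[
\ip gv=\ip{M^ag}{\gamma\Delta h}\le\|M^ag\|_\infty .
\]
Since $M^{2a}\preceq M$, the bound \eqref{diag} finishes this case.

\emph{Even $k\ge2$.} Here $\Delta=FL^a$ and $\gamma=\ell B^{2a+1}$. Put
$u=B^{2a}L^ah$ and $\tau=1/(\ell B)\le1$. Then $v=M^au$ and $\|Fu\|_1\le\tau$.
The vector $u$ has mean zero and $\G$ is connected, so
\[
\|v\|_\infty\le\|u\|_\infty\le\tau,\qquad\text{and also}\qquad
\|v\|_1=\|(I_n-M)^ah\|_1\le2^a .
\]
We combine an $\ell_\infty$-approximation of $u$ with the $\ell_1$-bound on $v$.
Let $\delta_i=2^{-i}\tau$ for $0\le i\le i_1:=\lceil\log_2n\rceil$.

Fix $i\ge1$. Visit the nodes in depth-first order, carrying a value which starts
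at $0$. At node $x$, move the value towards $u_x$ in steps of size $\delta_i$
until it is within $\delta_i$ of $u_x$, and record it as $u^{(i)}_x$. Each step
reduces the gap by $\delta_i$. The initial gap is at most $\tau$, and by
\eqref{dfs} the changes of node add at most $2\tau$ in total. So there are at
most $3\cdot2^i$ steps, each described by a node and a sign. As $h$ varies,
$u^{(i)}$ therefore takes at most $(2n+1)^{3\cdot2^i}$ values.

Obtain $v^{(i)}$ from $M^au^{(i)}$ by setting to zero all entries of magnitude
at most $2\delta_i$, and put $v^{(0)}=0$. Since
$\|M^au^{(i)}-v\|_\infty\le\delta_i$, we have
$\|v^{(i)}-v\|_\infty\le3\delta_i$, and $v^{(i)}$ is supported on
$\{x:|v_x|>\delta_i\}$. Let $n_i$ be the size of this set. Then
\[
\|v^{(i)}-v^{(i-1)}\|_2\le9\delta_i\sqrt{n_i},\qquad
\sum_i\delta_in_i=\sum_x\sum_{i:\,\delta_i<|v_x|}\delta_i\le2\|v\|_1\le2^{a+1}.
\]
The increment $v^{(i)}-v^{(i-1)}$ belongs to a fixed set $\mathcal Z_i$ of at
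most $e^{C2^i\ell}$ vectors. Let $Z\ge0$ be the least number such that
$\ip gz\le Z\sqrt{2^i\ell}\,\|z\|_2$ for all $i$ and all $z\in\mathcal Z_i$. A
union bound gives $\E Z\le C$. Summing the increments and applying
Cauchy--Schwarz,
\[
\ip gv\le9Z\sqrt{\tau\ell}\sum_{i=1}^{i_1}\sqrt{\delta_in_i}+3\delta_{i_1}\|g\|_1
\le CZ\ell\sqrt\tau+\frac{3\tau}n\|g\|_1 .
\]
The right side does not depend on $h$. Its expectation is at most
$C\ell\sqrt\tau=C\sqrt{\log(en)/B}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mscompat}}\label{pf:mscompat}

\begin{proof}
Let $S$ be the support of $L^q\beta^*$, or a single node if that support is
empty. Then $|S|\le\min\{2s_1,(d+1)^qs_2\}\le Cs$, and so
$|S|\log(en/|S|)\le Cs\log(en/s)$. We verify \eqref{compat} for each of the three
terms of $P_{\rm ms}$.

For the first term, it holds with constant $2$, because
$|\one^Th|/\sqrt n\le\|h\|_2$. For the second, Lemma~\ref{lem:slope}(a) and the
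bound $\|L^qh\|_2\le(2d)^q\|h\|_2$ give the constant $C\sqrt{s\log(en/s)}$.

For the third term, note that $\Psi_j$ is $L^q$ times a polynomial in $L$ of
degree at most $2q2^j$. Hence $\Psi_j\beta^*$ vanishes at all nodes farther than
$2q2^j$ from $S$. It follows that $W\beta^*$ is supported on
\[
U=\{(j,v)\in\mathcal T:\ \dist(v,S)\le4q\,2^j\}.
\]
This is a rooted subtree: it contains the root, and
$4q2^j+2^{j+1}\le4q2^{j+1}$. By Lemma~\ref{lem:cells}(a) and (b),
\[
|U|\le\sum_{j=j_0}^J\min\{Cs,\ 1+2^{1-j}n\}\le J+1+Cs\log(en/s)\le Cs\log(en/s).
\]

Next, $|\sin(R\theta)|\le\min\{1,R\sin\theta\}$ implies that
$0\le p_R(t)\le\min\{R^2t,1/(R^2t)\}$ on $(0,1]$. Therefore
$\sum_jp_{2^j}(t)^{2q}\le8/3$ on $[0,1]$. The cells of each level partition the
nodes, so $\|Wh\|_2^2=\sum_{j=j_0}^J\|\Psi_jh\|_2^2\le4\|h\|_2^2$. By
Lemma~\ref{lem:tree}(a), the third term satisfies \eqref{compat} with constant
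$4\sqrt{|U|}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mswidth}}\label{pf:mswidth}

\begin{proof}
On the $j$-th band, $\sin^4(2^j\theta)\ge1/4$ and $4^j\sin^2\theta\le\pi^2/4$, so
$p_{2^j}\ge\pi^{-2}$. Let $\Phi_j$ be the inverse of $\Psi_j$ on the range of
$\Pi_j$, extended by zero on the orthogonal complement. It is symmetric, with
\begin{equation}\label{phi}
\Phi_j\Psi_j=\Pi_j,\qquad\Phi_j^2\preceq\pi^{4q}\Pi_j .
\end{equation}
Put $H=\sum_{j<j_0}\Pi_j(L^+)^q$, where $L^+$ is the pseudoinverse. Let $\xi$ be
the block vector whose block $(j,v)$ is the restriction of $\Phi_jg$ to
$Q_{j,v}$. By \eqref{resolution},
\begin{equation}\label{split}
\ip gh=\frac{\one^Tg}{\sqrt n}\cdot\frac{\one^Th}{\sqrt n}+\ip{Hg}{L^qh}+\ip\xi{Wh}.
\end{equation}
We bound the expected supremum of each term over $P_{\rm ms}(h)\le1$. For the
first term it is at most $1$.

By \eqref{band} and Condition~\ref{cond}(i), each entry of $Hg$ has variance at
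most
\[
\sum_{j<j_0}(2\cdot4^j)^{2q}A\,2^{-(4q+1)j}\le2\cdot4^qA .
\]
Lemma~\ref{lem:slope}(b) bounds the second term by a constant.

By Lemma~\ref{lem:tree}(b), the third term is at most
$\kappa=\max_U\|\xi_U\|_2/\sqrt{|U|}$, where $U$ ranges over rooted subtrees.
From \eqref{phi} and Lemma~\ref{lem:cells}(c) we get
$\E\|\xi_U\|_2^2\le\pi^{4q}A^2|U|$. The map $g\mapsto\|\xi_U\|_2$ is
$\pi^{2q}$-Lipschitz, because $\sum_j\Phi_j^2\preceq\pi^{4q}I_n$.

By Lemma~\ref{lem:cells}(a), each element of $\mathcal T$ has at most $A^4$
children. A rooted subtree is determined by listing, in depth-first order, which
children of each element it contains. So there are at most $2^{A^4m}$ rooted
subtrees of size $m$. Gaussian concentration and a union bound give
\[
\mathbb P\big(\kappa>\pi^{2q}(A+t)\big)\le\sum_{m\ge1}2^{A^4m}e^{-t^2m/2}
\le2e^{-t^2/4}\qquad\text{for }t\ge2A^2 .
\]
Hence $\E\kappa\le C$, which completes the proof.
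\end{proof}

\section{Supplementary lemmas}

\subsection{Properties of the penalties}

The first lemma is standard; see \cite{BLT}. The second builds on the weak
decomposability studied in \cite{vdG}. We prove both in the form we need.

\begin{lemma}\label{lem:slope}
\begin{enumerate}
\item[(a)] If $u$ is supported on a set $S$ of size $t\ge1$, then for all $w$,
\[
\slope{u+w}\ge\slope u+\slope w-2\sqrt{2t\log(en/t)}\,\|w\|_2 .
\]
\item[(b)] If $\zeta$ is a centered Gaussian vector whose entries have variance
at most $1$, then $\E\sup\{\ip\zeta u:\slope u\le1\}\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu_i=\sqrt{\log(en/i)}$.

(a) Let $\Lambda^2=\sum_{i\le t}\mu_i^2\le2t\log(en/t)$. The norm is the maximum
over all assignments of the weights $\mu_i$ to coordinates. Assign the first $t$
weights to $S$ in decreasing order of $|u|$, and the others to $S^c$ in
decreasing order of $|w|$. Since $|w_{S^c}|_{(i-t)}\ge|w|_{(i)}$,
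\[
\slope{u+w}\ge\slope u-\Lambda\|w\|_2+\sum_{i>t}\mu_i|w|_{(i)}
\ge\slope u+\slope w-2\Lambda\|w\|_2 .
\]

(b) The variable $Y=n^{-1}\sum_xe^{\zeta_x^2/4}$ satisfies $Y\ge1$ and
$\E Y\le\sqrt2$. We have $|\zeta|_{(i)}^2\le4\log(nY/i)\le4Y\mu_i^2$. Hence
$\ip\zeta u\le2\sqrt Y\slope u$.
\end{proof}

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(a)] If $z$ is supported on a rooted subtree $U$, then for all $w$,
\[
\Omega(z+w)\ge\Omega(z)+\Omega(w)-2\sqrt{|U|}\,\|w\|_2 .
\]
\item[(b)] If $\|\xi_U\|_2\le\kappa\sqrt{|U|}$ for all rooted subtrees $U$, then
$\ip\xi z\le\kappa\,\Omega(z)$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $\Omega'(w)$ in the same way as $\Omega(w)$, but with the sum
restricted to $\alpha\notin U$. Let $\eta$ be monotone and let $t>0$.

Replacing $\eta_\alpha$ by $\min\{\eta_\alpha,t\}$ outside $U$ preserves
monotonicity. Letting $t\to0$ shows that the terms indexed by $U$ in the
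objective for $z+w$ sum to at least $\Omega(z+w_U)$. Hence
\begin{equation}\label{tree1}
\Omega(z+w)\ge\Omega(z+w_U)+\Omega'(w)\ge\Omega(z)-\Omega(w_U)+\Omega'(w).
\end{equation}
The vector equal to $t$ on $U$ and to $\min\{\eta_\alpha,t\}$ outside $U$ is also
monotone. Since $1/\min\{\eta_\alpha,t\}\le1/\eta_\alpha+1/t$, it shows that
\begin{equation}\label{tree2}
\Omega(w)\le\Omega'(w)+\inf_{t>0}\frac12\Big(\frac{\|w\|_2^2}t+t|U|\Big)
=\Omega'(w)+\sqrt{|U|}\,\|w\|_2 .
\end{equation}
As $\Omega'(w_U)=0$, this also gives $\Omega(w_U)\le\sqrt{|U|}\,\|w\|_2$. Combine
that bound with \eqref{tree1} and \eqref{tree2}.

(b) If $\eta$ is monotone, each nonempty set $\{\alpha:\eta_\alpha>t\}$ is a
rooted subtree. Integrating over $t$ gives
$\sum_\alpha\eta_\alpha\|\xi_\alpha\|_2^2\le\kappa^2\sum_\alpha\eta_\alpha$. By
Cauchy--Schwarz,
\[
\ip\xi z\le\kappa\Big(\sum_\alpha\eta_\alpha\Big)^{1/2}
\Big(\sum_\alpha\frac{\|z_\alpha\|_2^2}{\eta_\alpha}\Big)^{1/2}
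\le\frac\kappa2\sum_\alpha\Big(\frac{\|z_\alpha\|_2^2}{\eta_\alpha}+\eta_\alpha\Big).
\]
Take the infimum over $\eta$.
\end{proof}

\subsection{Deviation bounds}

\begin{lemma}[Liaw et al.\ \cite{LMPV}]\label{lem:deviation}
Let Assumption~\ref{ass} hold, let $\mathcal K\subset\R^n$ be bounded with
$0\in\mathcal K$, and let $u\ge0$. Put
$\Gamma=\E\sup_{h\in\mathcal K}\ip gh+u\sup_{h\in\mathcal K}\|h\|_2$. Each of the
inequalities
\[
\sup_{h\in\mathcal K}\Big|\|Xh\|_2-\sqrt N\|\Sigma_x^{1/2}h\|_2\Big|\le C\Gamma,
\qquad\sup_{h\in\mathcal K}\ip\varepsilon{Xh}\le C\|\varepsilon\|_2\Gamma
\]
holds with probability at least $1-e^{-u^2}$.
\end{lemma}

\begin{proof}
The first is \cite[Theorem 1.4]{LMPV}, applied to the isotropic matrix
$X\Sigma_x^{-1/2}$ and the set $\Sigma_x^{1/2}\mathcal K$, as in Remark 1.2
there. Given $\varepsilon$, the vector $X^T\varepsilon$ is
$\sigma_x\|\varepsilon\|_2$-sub-Gaussian. The second inequality is then the tail
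form of the majorizing measure theorem \cite[Theorem 4.1]{LMPV}.
\end{proof}

\subsection{Other supporting lemmas}

\begin{lemma}\label{lem:cells}
Let Condition~\ref{cond} hold and let $j_0\le j\le J$. Then
\begin{enumerate}
\item[(a)] $|\mathcal N_j\cap\mathcal B(x,2^{j+i})|\le A^{i+3}$ for all nodes $x$
and all integers $i\ge0$;
\item[(b)] $|\mathcal N_j|\le\max\{1,2^{1-j}n\}$;
\item[(c)] $\sum_{x\in Q_{j,v}}\Pi_j(x,x)\le A^2$ for all $v\in\mathcal N_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The balls $\mathcal B(v,2^{j-1})$ with $v\in\mathcal N_j$ are disjoint.

(a) If $v\in\mathcal B(x,2^{j+i})$, then
\[
\mathcal B(v,2^{j-1})\subseteq\mathcal B(x,2^{j+i+1})\subseteq\mathcal B(v,2^{j+i+2}).
\]
Doubling $i+3$ times shows that the first ball occupies a fraction at least
$A^{-i-3}$ of the second.

(b) If $|\mathcal N_j|\ge2$, each of the disjoint balls contains at least
$2^{j-1}$ nodes of a geodesic leading to another point of $\mathcal N_j$.

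(c) For $x\in Q_{j,v}$, we have $|Q_{j,v}|\le V(x,2^{j+1})\le AV(x,2^j)$. Hence
$\Pi_j(x,x)\le A^2/|Q_{j,v}|$.
\end{proof}

\begin{lemma}[Tessera and Tointon \cite{TT}]\label{lem:TT}
For every $D>0$ there are a positive integer $R_1$ and a constant $C$, depending
only on $D$, with the following property. If a connected, locally finite
vertex-transitive graph satisfies $V(R_0)\le R_0^D$ for some integer
$R_0\ge R_1$, then $V(2R)\le CV(R)$ for all real $R\ge R_0$.
\end{lemma}

\begin{proof}
Corollary 1.4 of \cite{TT} applies whenever $R_0\ge R_1(D)$ and
$V(R_0)\le R_0^DV(1)$. It gives a continuous, nondecreasing, piecewise monomial
function $f$ on $[1,\infty)$ such that $V(iR_0)$ is comparable to $f(i)V(R_0)$
for all positive integers $i$. The degrees of the pieces and the constants of
comparison are bounded in terms of $D$. In particular, $f(4i)\le Cf(i)$. With
$i=\lfloor R/R_0\rfloor$, we conclude that
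$V(2R)\le V(4iR_0)\le CV(iR_0)\le CV(R)$.
\end{proof}

\end{document}
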